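# Coverage of credible intervals in Bayesian supervised tensor modeling with surplus rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian tensor regression with the multiway Dirichlet generalized double Pareto prior is usually fitted with more components than the true coefficient needs. This article asks what the surplus components do to the frequentist coverage of cellwise credible intervals, and shows that they protect it. When the fitted rank is exactly right, the limiting coverage at a null cell can be arbitrarily close to zero. With one or more surplus components, the limiting coverage at every cell has an explicit lower bound that is free of the design and of the tensor dimensions. In one example a single extra component raises the coverage of a 95% interval from below 1% to at least 95%. For three-way tensors with the default hyperprior and fitted rank ten, the bound is 94.7% at every cell. The limiting posterior is not Gaussian. The proof rests on a new inequality for posterior sign probabilities, which holds in any dimension under any symmetric prior that is unimodal in the sense of Olshen and Savage. The same inequality controls false selection in finite samples when there is no signal.

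Keywords: Credible interval, Gaussian isoperimetry, Multiway shrinkage prior, Overfitted rank, Parafac decomposition

## 1. Introduction

A main purpose of regressing a scalar response on an image or a network is to locate the cells that matter. Guhaniyogi et al. [8] do this with a rank-$R$ PARAFAC coefficient and the multiway Dirichlet generalized double Pareto (M-DGDP) prior. They report good coverage of cellwise credible intervals in simulations. Guhaniyogi [7] derives a convergence rate for the in-sample predictive risk of this posterior when $R$ merely exceeds the true rank $R_0$, and Suzuki [14] obtains rates under a prior on the rank. These rates do not say how often a credible interval misses its target, or how often a null cell is selected.

The assumption $R>R_0$ in [7] is made because $R_0$ is unknown. It makes the model singular, so the Bernstein–von Mises theorem no longer justifies the intervals. One might therefore expect valid intervals when $R=R_0$ and some loss when $R>R_0$. This article shows that the serious failure occurs at $R=R_0$, and that surplus components repair it.

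Earlier work on coverage concerns other settings. Yano and Kato [19] treat linear models whose posterior is nearly Gaussian, and van der Pas et al. [16] treat the horseshoe prior in the normal means model. Frequentist entrywise inference for tensors [1, 18] takes the rank as known and relies on a dominant linear term. Choi et al. [4] allow an overstated matrix rank with a specially constructed estimator. Drton and Xiao [5] study Wald tests at points where the linear term vanishes, as it does at the cells responsible for the failure found here. For overfitted Bayesian models, there are results on the emptying of redundant components [11, 12] and on marginal likelihoods and prediction errors [17, 20]. To our knowledge, no coverage guarantee is available for an overfitted PARAFAC posterior.

The contribution of this article is a bound on the limiting noncoverage of every equal-tailed interval when $R>R_0$ (Theorem 4), together with a proof that no such bound exists when $R=R_0$ (Theorem 5). The bound depends on the model only through $\kappa=2\alpha(R-R_0)/D$, where $\alpha$ is the Dirichlet parameter and $D$ is the order of the tensor. Theorem 6 gives finite-sample versions.

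The main tool, Theorem 2, does not involve tensors. It follows from Casella and Berger [3] that, for one normal mean with a symmetric unimodal prior, the posterior probability of the less likely sign is at least the one-sided $p$-value. Kaplan and Zhuo [9] consider half-spaces in several dimensions under a flat prior. Under a multiway prior the direction of the signal is itself learned from the data, so there is no fixed $p$-value to compare with. Theorem 2 gives a comparison in distribution instead. Its proof uses the level set method of Talenti [15], in the Gaussian form that goes back to Ehrhard [6].

## 2. Problem setting

### 2.1. Notations and definitions

Tensors in $\mathbb R^{p_1\times\cdots\times p_D}$, $D\ge2$, are identified with their vectorizations, and $\|\cdot\|$ is the Euclidean norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. The $q$th largest singular value of a matrix is $\sigma_q$. The letter $K$ denotes a positive constant that may change from line to line.

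A Borel measure $\Lambda$ on a Euclidean space is *symmetric* if $\Lambda(-E)=\Lambda(E)$ for all Borel sets $E$. Following Olshen and Savage [10], it is *$k$-unimodal*, for a real $k>0$, if
$$
\Lambda(sE)\le s^k\Lambda(E)\qquad\text{for all } s\ge1 \text{ and all Borel sets } E .
$$
On the line, 1-unimodality is ordinary unimodality about zero. In general $k$ may be far smaller than the dimension. Both properties are preserved by linear maps and by mixing.

### 2.2. Tensor regression

The predictors $X_1,\dots,X_n$ are fixed, and
$$
y_i=\langle X_i,B^0\rangle+\epsilon_i,\qquad \epsilon_i\overset{\rm iid}{\sim}\mathcal N(0,1).
$$
For the asymptotic results, $B^0$ is fixed and two assumptions are made.

**(A1)** $B^0=\sum_{r=1}^{R_0}\beta_1^{0(r)}\circ\cdots\circ\beta_D^{0(r)}$ with $R_0\ge1$, and for each $j$ the margins $\beta_j^{0(1)},\dots,\beta_j^{0(R_0)}$ are linearly independent.

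**(A2)** $\Sigma_n=n^{-1}\sum_i \mathrm{vec}(X_i)\mathrm{vec}(X_i)^\top$ converges to a positive definite matrix $\Sigma$.

Every nonzero matrix satisfies (A1), as does a generic sum of $R_0\le\min_jp_j$ rank-one tensors. The tensors satisfying (A1) form one orbit $\mathcal M$ of the group $\mathcal G=\prod_j\mathrm{GL}(p_j)$ acting on the margins. Being semialgebraic and homogeneous, $\mathcal M$ is an embedded submanifold. Its tangent space $T$ at $B^0$ is spanned by the tensors obtained from a single true component by replacing one of its margins with an arbitrary vector. Let $d=\dim T$.

The targets of inference are the contrasts $\langle C,B^0\rangle$, $C\neq0$. A single cell corresponds to an indicator tensor $C$.

**Example 1 (localized signals).** Call the cell $(i_1,\dots,i_D)$ *doubly null* if, for every $r$, at least two of $\beta^{0(r)}_{1i_1},\dots,\beta^{0(r)}_{Di_D}$ vanish. This is equivalent to $C\perp T$. If the signal occupies a few small boxes in a large image, most cells are doubly null.

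**Example 2 (nearly symmetric predictors).** Let $B^0=\mathrm{diag}(I_{R_0},0)$ be $p\times p$ with $p>R_0$. Let $\Sigma$ be proportional to $I+\rho\mathcal S$, where $\mathcal S$ is matrix transposition and $0<\rho<1$. Thus the predictor entries $(s,t)$ and $(t,s)$ have correlation $\rho$ for $s\ne t$. The cell $(p,p)$ is doubly null.

### 2.3. Prior and posterior distributions of $B$

The M-DGDP prior $\Pi$ sets $B=\sum_{r=1}^R\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)}$, with
$$
\beta^{(r)}_{ji}\sim\mathcal N(0,\phi_r\tau w_{jr,i}),\qquad w_{jr,i}\sim\mathrm{Exp}(\lambda_{jr}^2/2),\qquad\lambda_{jr}\sim\mathrm{Ga}(a_\lambda,b_\lambda).
$$
As in [8], we take $(\phi_1,\dots,\phi_R)\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ and $\tau\sim\mathrm{Ga}(R\alpha,b_\tau)$. The positive numbers $a_\lambda,b_\lambda,b_\tau$ are arbitrary. The products $\phi_r\tau$ are then independent $\mathrm{Ga}(\alpha,b_\tau)$ variables. Integrating out the local scales gives
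$$
B=\sum_{r=1}^Rt_rZ_r,\qquad Z_r=z_{1r}\circ\cdots\circ z_{Dr},\qquad t_r=(\phi_r\tau)^{D/2}.
$$
All the $t_r$ and $z_{jr}$ are independent, with densities proportional to
$$
t^{\nu-1}\exp(-b_\tau t^{2/D})\quad\text{and}\quad(b_\lambda+\|z\|_1)^{-a_\lambda-p_j},\qquad \nu=2\alpha/D. \tag{1}
$$
The last assumption is

**(A3)** $R\ge R_0$ and $\kappa:=\nu(R-R_0)<\min_jp_j-R_0$.

Lemma 1 and Theorems 4 and 5 also allow a finitely supported prior on $\alpha$, with $b_\tau$ depending on $\alpha$. In that case $\nu$ and $\kappa$ are computed from the smallest support point. For the default grid of [8] this point is $R^{-D}$, and (A3) holds whenever $R\ge R_0$ and all $p_j>R_0$.

For $0<\gamma<1$, the equal-tailed credible interval for $\langle C,B\rangle$ is
$$
\{x:\gamma/2<\Pi(\langle C,B\rangle>x\mid y_{1:n})<1-\gamma/2\}.
$$
Its probability of missing the truth is
$$
\mathrm{err}_n(C,\gamma)=\Pr\{\min(U_n,1-U_n)\le\gamma/2\},\qquad U_n=\Pi(\langle C,B-B^0\rangle>0\mid y_{1:n}).
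$$
At a null cell, this is the probability of false selection.

### 2.4. Coverage analysis

The first ingredient describes the prior near $B^0$. All proofs are in the Appendix.

**Lemma 1.** *Assume (A1) and (A3), and put $\Lambda_\varepsilon(E)=\varepsilon^{-d-\kappa}\,\Pi(B\in B^0+\varepsilon E)$. Then $\Lambda_\varepsilon(\|\theta\|\le s)\le Ks^{d+\kappa}$ for all $\varepsilon,s>0$. As $\varepsilon\to0$, $\Lambda_\varepsilon$ converges vaguely to a positive multiple of the measure $\Lambda_0$ defined by*
$$
\int h\,d\Lambda_0=\int_{(0,\infty)^{R-R_0}}\int_T\mathrm E\,h\Big(v+\sum_{r>R_0}u_rZ_r\Big)\,dv\prod_{r>R_0}u_r^{\nu-1}du_r. \tag{2}
$$
*For $R=R_0$, $\Lambda_0$ is Lebesgue measure on $T$.*

Thus the prior is locally flat along $T$. Transversally, it is symmetric and homogeneous of degree $\kappa$, however large the tensor is.

The second ingredient turns this structure into coverage. For $k>0$ and $c\ge0$, solve
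$$
Y'=V/\varphi,\qquad V'=k\varphi Y,\qquad Y(-c)=1,\quad V(-c)=k\Phi(-c) \tag{3}
$$
on $[-c,c]$, and put $H_k(c)=Y(c)$. By Lemma 3 below, $H_k$ increases continuously from 1 to $\infty$. Define
$$
G_k(\gamma)=2\Phi(-c),\qquad\text{where } H_k(c)=(2-\gamma)/\gamma .
$$

**Theorem 2.** *Let $\mathbf X$ be any $N\times P$ matrix and $C\in\mathbb R^P$. Let $\Lambda$ be a nonzero, symmetric, $k$-unimodal measure on $\mathbb R^P$ with $\int e^{-\|\mathbf X\theta\|^2/4}d\Lambda<\infty$ and $\Lambda(\langle C,\theta\rangle=0)=0$. Let $U(\xi)$ be the probability of $\{\langle C,\theta\rangle>0\}$ under the distribution proportional to*
$$
\exp(\xi^\top\mathbf X\theta-\|\mathbf X\theta\|^2/2)\,\Lambda(d\theta). \tag{4}
$$
*If $\xi\sim\mathcal N(0,I_N)$, then $\Pr\{\min(U,1-U)\le\gamma/2\}\le G_k(\gamma)$ for every $\gamma\in(0,1)$.*

**Lemma 3.** *The function $H_k(c)$ is continuous and strictly increasing in $c$, with range $[1,\infty)$. Moreover:*

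*(a) $G_k(\gamma)\le\gamma$ for all $\gamma$ if $k\le2/\pi$, and for all $\gamma\le0.05$ if $k\le0.97$.*

*(b) $G_k$ is increasing in $k$, with $G_1(0.05)<0.0511$, $G_{1.006}(0.05)<0.053$ and $G_{1.09}(0.05)<0.07$.*

*(c) As $\gamma\to0$, $G_k(\gamma)\sim\gamma\{2\ln(1/\gamma)\}^{k-1}/\Gamma(k)$. The probability in Theorem 2 has the same asymptotic form when $N=P=1$, $\mathbf X=1$ and $\Lambda(d\theta)=|\theta|^{k-1}d\theta$.*

By (c), Theorem 2 is asymptotically sharp for every $k$, including the constant. For $k=1$ and $\gamma=0.05$, a flat prior on the line attains $0.05$, against a bound of $0.0511$ in all dimensions.

### 2.5. Analysis of the cellwise credible intervals

**Theorem 4 (surplus rank).** *Assume (A1)–(A3) and $R>R_0$. For every $C\ne0$ and $\gamma\in(0,1)$,*
$$
\limsup_{n\to\infty}\mathrm{err}_n(C,\gamma)\le
\begin{cases}G_\kappa(\gamma)&\text{if }C\perp T,\\ G_{1+\kappa}(\gamma)&\text{otherwise.}\end{cases}
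$$
*In the second case there is a $\Sigma$ for which $\mathrm{err}_n(C,\gamma)\to\gamma$.*

If $\kappa\le0.97$, the 95% intervals are therefore asymptotically conservative at all doubly null cells. Consider next the default hyperprior with $R=10$. For $D=3$ one has $\kappa\le0.006$, so every contrast has limiting coverage at least $94.7\%$. No bound above $95\%$ can hold for all contrasts and designs. For $D=2$ one has $\kappa\le0.09$, and the bound is $93\%$.

**Theorem 5 (exact rank).** *Assume (A1)–(A3) and $R=R_0$. Let $C$ be the indicator of a doubly null cell such that, for some $r$, exactly two of the $\beta_{ji_j}^{0(r)}$ vanish. Then for every $\gamma\in(0,1)$,*
$$
\sup_\Sigma\ \liminf_{n\to\infty}\mathrm{err}_n(C,\gamma)=1 .
$$
*For the cell $(p,p)$ of Example 2, $\liminf_n\mathrm{err}_n(C,\gamma)\ge1-2(1-\rho^2)^{R_0/2}/\gamma$.*

Take Example 2 with $\rho=0.9$, $R_0=10$ and $\alpha\le0.97$. With $R=10$, the 95% interval has limiting coverage below $1\%$. With $R=11$, its limiting coverage is at least $95\%$. Ill conditioning is not needed for the failure, since any $\rho>0$ produces it when $R_0$ is large.

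The explanation is a difference of scales. When $R=R_0$, the posterior at a doubly null cell has width $O(n^{-1})$ and is governed by the curvature of $\mathcal M$, which can favor one sign. A surplus component adds a term of size $n^{-1/2}$, whose sign is controlled by Theorem 2.

The last result needs none of (A1)–(A3) and allows far more cells than observations.

**Theorem 6 (finite samples).** *Fix $\alpha$, and let $n$, $R$ and the $p_j$ be arbitrary.*

*(a) If $B^0=0$, then $\mathrm{err}_n(C,\gamma)\le G_{2R\alpha/D}(\gamma)$ for every design and every $C\ne0$.*

*(b) Suppose that $B^0$ vanishes on the slice $\{i_j=i\}$ and is otherwise arbitrary. Suppose also that the design columns of the cells in this slice are orthogonal to those of all other cells. Then $\mathrm{err}_n(C,\gamma)\le G_R(\gamma)$ for every $C\neq0$ supported in the slice.*

Take $\alpha=1/R$, the value used for prior elicitation in [8], and $\gamma=0.05$. Part (a) then bounds the probability of falsely selecting a given cell by $0.05$ when $D\ge3$, and by $0.0511$ when $D=2$.

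## 3. Discussion

The condition $R>R_0$ gives the M-DGDP posterior a coverage guarantee that it lacks when the true rank is supplied. Refitting at a consistently estimated rank discards that guarantee. The Dirichlet parameter also acquires a frequentist meaning, because it fixes the index of unimodality that controls false selection.

The results have several limitations. Theorem 4 is pointwise in $B^0$ for fixed dimensions and carries no rate. Convergence should be expected to be slow when $\kappa$ is very small. Unlike the predictive bound of [7], the theorem needs a nonsingular limiting design. Finally, the bounds weaken as $\kappa$ grows. Lemma 3(c) shows that this is unavoidable for general $k$-unimodal priors. We do not know whether, for the M-DGDP prior itself, both bounds in Theorem 4 can be replaced by $\gamma$.

## Appendix

**Proof of Lemma 1.** Write $t=(t_r)$ and $z=(z_{jr})$, and first take $\alpha$ fixed. The constants below do not depend on $t$.

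*a) Quasi-invariance.* For $g=(g_1,\dots,g_D)\in\mathcal G$, replacing $z$ by $gz=(g_jz_{jr})$ replaces $B$ by $gB$. The ratio $(b_\lambda+\|g_jx\|_1)/(b_\lambda+\|x\|_1)$ is bounded above and below uniformly in $x$, and tends to 1 uniformly as $g_j\to I$. By (1), the laws of $z$ and $gz$ are within a factor $K(g)$ of each other, where $K(g)$ is locally bounded and tends to 1 at the identity.

*b) The tangential directions.* Let $q=R_0+1$, and let $\sigma(B)$ be the $q$th singular value of the mode-1 unfolding of $B$. We claim that for all $\varepsilon>0$ and $A\ge0$,
$$
\Pi(\|B-B^0\|\le\varepsilon,\ \|z\|\ge A\mid t)\le K\varepsilon^d\,\Pi\{\sigma(B)\le K\varepsilon,\ \|z\|\ge A/K\mid t\}. \tag{5}
$$
Since $\sigma(B)\le\|B-B^0\|$, only small $\varepsilon$ needs proof.

Choose a smooth family $g_x\in\mathcal G$, indexed by $x$ near $0\in\mathbb R^d$, such that $g_0$ is the identity and $x\mapsto g_xB^0$ has injective derivative at 0. There are a closed ball $\mathcal B$ about 0 and a neighborhood $\mathcal V$ of $B^0$ with
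$$
\|g_xB-g_{x'}B\|\ge\|x-x'\|/K\qquad(x,x'\in\mathcal B,\ B\in\mathcal V).
$$
Shrink $\mathcal B$ so that, for small $\varepsilon$, the inequality $\|g_xB-B^0\|\le\varepsilon$ with $x\in\mathcal B$ forces $B\in\mathcal V$.

For every tensor $B$, the set $\{x\in\mathcal B:\|g_xB-B^0\|\le\varepsilon\}$ then has volume at most $K\varepsilon^d$. It is empty unless $\sigma(B)\le K\varepsilon$, because $\sigma(g_x^{-1}B^0)=0$. By a), the left side of (5) is at most
$$
K\,\Pi(\|g_xB-B^0\|\le\varepsilon,\ \|g_xz\|\ge A\mid t)
$$
for each $x\in\mathcal B$. Integrating over $x$ proves (5). This gives the first assertion of the lemma when $R=R_0$.

*c) The surplus scales.* Let $R>R_0$, fix $\eta\in(\kappa,\min_jp_j-R_0)$, and let $t_*$ be the $q$th largest of the $t_r$. We show that
$$
\mathrm E\{\sigma(B)^{-\eta}\mid t\}\le Kt_*^{-\eta}. \tag{6}
$$
First, uniformly over fixed $p_j\times q$ matrices $F$,
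$$
\Pr\{\sigma_q([z_{j1}:\cdots:z_{jq}]+F)\le u\}\le Ku^{p_j-R_0}. \tag{7}
$$
Indeed, on this event some column is within $q^{1/2}u$ of the span of the others, which has dimension at most $R_0$. By (1), the projection of $z_{jr}$ on a subspace of dimension $p_j-R_0$ has a density bounded independently of the subspace. This gives (7).

Relabel so that $t_1\ge\cdots\ge t_R$. The unfolding of $B$ is $A_1Q^\top$, where $A_1=[z_{11}:\cdots:z_{1R}]$ and $Q$ has columns $t_rz_{Dr}\otimes\cdots\otimes z_{2r}$. Let the $R\times q$ matrix $O$ hold the leading right singular vectors of $Q$. Then
$$
\sigma(B)\ge\sigma_q(A_1O)\,\sigma_q(Q),\qquad
\sigma_q(Q)\ge t_*\,\sigma_q([z_{21}:\cdots:z_{2q}])\min_{r\le q}\prod_{j\ge3}\|z_{jr}\|.
$$
The second inequality follows by unfolding a linear combination of the first $q$ columns of $Q$ along mode 2. Since $\mathrm E\|z_{jr}\|^{-\eta}<\infty$, it combines with (7) to give $\mathrm E\{\sigma_q(Q)^{-\eta}\mid t\}\le Kt_*^{-\eta}$.

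By the Cauchy–Binet formula, some set $S$ of $q$ rows of $O$ has $\sigma_q(O_S)\ge|\det O_S|\ge\binom Rq^{-1/2}$. Write $A_1O=(A_{1,S}+F)O_S$, where $F$ depends only on $O$ and the columns of $A_1$ outside $S$. Then (7) yields $\mathrm E\{\sigma_q(A_1O)^{-\eta}\mid Q,t\}\le K$. This proves (6).

By (5) and (6),
$$
\Pi(\|B-B^0\|\le\varepsilon\mid t)\le K\varepsilon^d\min\{1,(\varepsilon/t_*)^\eta\}. \tag{8}
$$
The event $t_*\le u$ requires $R-R_0$ of the scales to be at most $u$, so $\Pi(t_*\le u)\le Ku^\kappa$. As $\eta>\kappa$, integrating (8) proves the first assertion. It also shows that, for fixed $s$,
$$
\Pi(\|B-B^0\|\le s\varepsilon,\ t_*>A\varepsilon)\le K_sA^{\kappa-\eta}\varepsilon^{d+\kappa}. \tag{9}
$$

*d) The leading components.* Given $t$, the law $\mu$ of $L=\sum_{r\le R_0}t_rZ_r$ is carried by $\mathcal M$. For a continuous, compactly supported probability density $\chi$ on $\mathcal G$, let $\mu_\chi$ be the law of $gL$ with $g\sim\chi$ independent of $L$. The map $(g,L)\mapsto(L,gL)$ is a submersion onto $\mathcal M\times\mathcal M$ and is proper on $\mathrm{supp}(\chi)\times\mathcal M$. Hence $\mu_\chi$ has a continuous density with respect to volume on $\mathcal M$. By transitivity, $\chi$ can be chosen to make this density positive at any given point.

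By a), each $\mu_\chi$ is within a constant factor of $\mu$, and the factor tends to 1 as the support of $\chi$ shrinks to the identity. All these densities are therefore positive, and their logarithms converge uniformly as the support shrinks. So $\mu$ has a positive continuous density $f_t$. Applying (5) to $L$ gives $f_t(B^0)\le K$.

*e) The limit.* Let $h\ge0$ be continuous with compact support. Set $t_r=\varepsilon u_r$ for $r>R_0$, and put
$$
S=\sum_{r>R_0}u_rZ_r,\qquad \Psi_\varepsilon=\varepsilon^{-d}\,\mathrm E[h\{(L-B^0)/\varepsilon+S\}\mid t_1,\dots,t_{R_0}].
$$
By (5), $\Psi_\varepsilon\le K$. For fixed $u$ and $t_1,\dots,t_{R_0}$,
$$
\Psi_\varepsilon\to f_t(B^0)\int_T\mathrm E\,h(v+S)\,dv .
$$
Indeed, d) gives the convergence uniformly for $S$ in a bounded set, and (5) makes the contribution of large $\|S\|$ uniformly small. When $R=R_0$, dominated convergence now finishes the proof.

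When $R>R_0$, exchangeability shows that the contribution of $\{t_*\le A\varepsilon\}$ to $\int h\,d\Lambda_\varepsilon$ is a fixed constant times
$$
\int_{(0,A]^{R-R_0}}\mathrm E\Big[\mathbf 1\Big\{\min_{r\le R_0}t_r>\varepsilon\max_{r>R_0}u_r\Big\}\Psi_\varepsilon\Big]\prod_{r>R_0}u_r^{\nu-1}e^{-b_\tau(\varepsilon u_r)^{2/D}}du_r .
$$
Let $\varepsilon\to0$ by dominated convergence, and then let $A\to\infty$ using (9). This gives (2).

Finally, let $\alpha$ have a finitely supported prior. If $R=R_0$, every support point contributes a multiple of the same limit. If $R>R_0$, each point other than the smallest has $\Pi(t_*\le u)\le Ku^{\kappa'}$ for some $\kappa'\in(\kappa,\eta)$. By (8), its mass within $\varepsilon$ of $B^0$ is $O(\varepsilon^{d+\kappa'})$, which affects neither assertion. □

**Proof of Theorem 2.** *a) A differential inequality.* Put
$$
M(\xi)=\int_{\langle C,\theta\rangle>0}\exp(\xi^\top\mathbf X\theta-\|\mathbf X\theta\|^2/2)\,\Lambda(d\theta),\qquad f=\ln M .
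$$
These functions are real analytic. By symmetry of $\Lambda$, the posterior log odds $\ln\{U/(1-U)\}$ equal
$$
\ell(\xi)=f(\xi)-f(-\xi).
$$
Unimodality gives $\int g(\theta/s)\,d\Lambda\le s^k\int g\,d\Lambda$ for $g\ge0$ and $s\ge1$. Apply this to the integrand of $M$, whose domain is a cone, and differentiate at $s=1$. With $\mathcal L=\Delta-\xi\cdot\nabla$, the result is $\mathcal LM\le kM$, that is,
$$
\mathcal Lf+\|\nabla f\|^2\le k. \tag{10}
$$
Multiply (10) by $\chi^2$, where $0\le\chi\le1$ is a smooth cutoff, and integrate by parts against the Gaussian measure. This gives
$$
\mathrm E(\chi^2\|\nabla f\|^2)\le2k+4\,\mathrm E\|\nabla\chi\|^2,
$$
so $\mathrm E\|\nabla f\|^2<\infty$. We may therefore multiply (10) by $\chi\,w(\ell)$ and remove the cutoff. For every smooth, compactly supported $w\ge0$,
$$
\mathrm E\{w(\ell)\|\nabla f\|^2-w'(\ell)\nabla f\cdot\nabla\ell\}\le k\,\mathrm E\,w(\ell). \tag{11}
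$$

*b) Reduction to one variable.* If $\ell\equiv0$ there is nothing to prove. Otherwise $\ell$ is odd, analytic and nonconstant, so $\nabla\ell\ne0$ almost everywhere. Its law is then symmetric, with an absolutely continuous distribution function $F$. Let $s_0=\ln\{(2-\gamma)/\gamma\}$. The probability to be bounded is $2F(-s_0)$. We may assume that it is positive, and write $F(-s_0)=\Phi(-c)$ with $c\geq0$.

Define integrable functions $a,b,e$ by
$$
(a,b,e)(s)=F'(s)\;\mathrm E\big\{(\nabla f\cdot\nabla\ell,\ \|\nabla\ell\|^2,\ \|\nabla f\|^2)\mid\ell=s\big\}.
$$
The function $\nabla\ell(\xi)=\nabla f(\xi)+\nabla f(-\xi)$ is even. This fact and the Cauchy–Schwarz inequality give, almost everywhere,
$$
a(s)+a(-s)=b(s),\qquad a^2\le be. \tag{12}
$$
Inequality (11) says that $a'\le kF'-e$ in the sense of distributions. So $a$ has a right-continuous version, locally of bounded variation, with $da\le(kF'-e)\,ds$. Being integrable, $a$ tends to zero along some sequence $s\to-\infty$. Consequently
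$$
a(-s_0)\le kF(-s_0)=k\Phi(-c). \tag{13}
$$

Let $\zeta=\Phi^{-1}\circ F$, which maps $[-s_0,s_0]$ onto $[-c,c]$ and satisfies $F'=\varphi(\zeta)\zeta'$. By the coarea formula, $F'(s)\,\mathrm E(\|\nabla\ell\|\mid\ell=s)$ is the Gaussian perimeter of $\{\ell\le s\}$ for almost every $s$. The Gaussian isoperimetric inequality [2, 13] states that a set of Gaussian measure $\Phi(x)$ has Gaussian perimeter at least $\varphi(x)$. Another use of Cauchy–Schwarz gives $bF'\ge\varphi(\zeta)^2$. Hence, almost everywhere on $[-s_0,s_0]$,
$$
0<1/b\le\zeta'/\varphi(\zeta). \tag{14}
$$

*c) Comparison.* By (14), $a/b$ is integrable on $[-s_0,s_0]$. Set
$$
Y_*(s)=\exp\int_{-s_0}^s\frac ab,\qquad V_*=aY_*.
$$
By (12), $b$ is even and $Y_*(s_0)=e^{s_0}$. By (12) and (14),
$$
dV_*=Y_*\,da+Y_*\frac{a^2}b\,ds\le k\varphi(\zeta)Y_*\zeta'\,ds,\qquad
Y_*'=\frac{V_*}b\le\frac{V_*^+}{\varphi(\zeta)}\zeta'.
$$
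Also $Y_*(-s_0)=1$, and $V_*(-s_0)\le k\Phi(-c)$ by (13). The solution of (3) is positive, and $(Y\circ\zeta,V\circ\zeta)$ satisfies the same relations with equality. Therefore the bounded function
$$
\delta=(Y_*-Y\circ\zeta)^++(V_*-V\circ\zeta)^+
$$
obeys $\delta(s)\le K\int_{-s_0}^s\delta\,\zeta'$, and it vanishes by Gronwall's inequality. At $s=s_0$ this gives $(2-\gamma)/\gamma\le H_k(c)$. Since $H_k$ is increasing, $2\Phi(-c)\le G_k(\gamma)$. □

**Proof of Lemma 3.** Extend $Y$ by 1 to the left of $-c$. Then (3) becomes
$$
Y(x)=1+k\int_{-\infty}^x\frac{\mathbf 1\{|u|\le c\}}{\varphi(u)}\int_{-\infty}^uY(v)\varphi(v)\,dv\,du .
$$
Iteration gives $H_k(c)=1+\sum_{i\ge1}k^ih_i(c)$, where the $h_i$ are nonnegative and nondecreasing, and $h_1(c)=\int_{-c}^c\Phi/\varphi$. Together with continuous dependence on initial data, this proves the statements on continuity, range and monotonicity. It also gives
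$$
H_k-1\le k(H_1-1)\qquad(k\le1). \tag{15}
$$
For $k=1$, the solutions $Y$ are linear combinations of $1/\varphi$ and $\Phi/\varphi$. With $m(c)=\Phi(-c)/\varphi(c)$, one finds
$$
H_1(c)=1+J(c)\,\frac{1-2\Phi(-c)}{\Phi(-c)},\qquad J(c)=m(c)\{c+m(c)\}. \tag{16}
$$

(a) Let $m_i=\int_0^\infty t^ie^{-ct-t^2/2}dt$. Then $m_0=m$ and $m_i'=-m_{i+1}$, while integration by parts gives
$$
m_1=1-cm_0,\qquad m_2=m_0-cm_1,\qquad m_3=2m_1-cm_2.
$$
It follows that $J'=m_2-2m_0m_1$ and $(\varphi J')'=2m_0m_2\varphi>0$. Since $\varphi J'\to0$ at infinity, $J'<0$. Thus $J$ decreases from $J(0)=\pi/2$ to 1.

Let $\Phi(-c_\gamma)=\gamma/2$. By (15) and (16), $kJ(c_\gamma)\le1$ implies $H_k(c_\gamma)\le(2-\gamma)/\gamma$, and hence $G_k(\gamma)\le\gamma$. Part (a) follows because $J(c_{0.05})<1.022<1/0.97$.

(b) The function $u=Y'/(kY)$ solves $u'=xu+1-ku^2$ with $u(-c)=m(c)$. Comparison with the case $k=1$ gives $H_k\le H_1^k$ for $k\ge1$. From (16),
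$$
H_1(1.951)<39,\qquad H_1(1.94)<38<39^{1/1.006},\qquad H_1(1.813)<28.5<39^{1/1.09}.
$$
The corresponding values of $2\Phi(-c)$ are below $0.0511$, $0.053$ and $0.07$.

(c) Let $L_k(x)=\int_0^\infty t^{k-1}e^{tx-t^2/2}dt$. The pair $(L_k,\varphi L_k')$ solves the differential equations in (3), and $L_k'=L_{k+1}$. As $c\to\infty$,
$$
L_k(-c)\sim\Gamma(k)c^{-k},\qquad L_k(c)\sim c^{k-1}/\varphi(c).
$$
After division by $L_k(-c)$, the initial values of this pair therefore agree with those in (3) up to factors $1+o(1)$. The system is linear with positive coefficients, so
$$
H_k(c)\sim\frac{L_k(c)}{L_k(-c)}\sim\frac{c^{2k-2}}{\Gamma(k)\Phi(-c)}.
$$
Inverting this relation gives the asymptotic form of $G_k$. In the stated example the posterior odds of $\theta>0$ are $L_k(\xi)/L_k(-\xi)$. They increase with $\xi$, so the same inversion applies. □

**Proof of Theorem 4.** For large $n$, the vector $\xi=(n\Sigma_n)^{-1/2}\sum_i\epsilon_i\mathrm{vec}(X_i)$ is standard normal. The posterior of $\theta=n^{1/2}(B-B^0)$ is (4) with $\mathbf X=\Sigma_n^{1/2}$ and $\Lambda=\Lambda_{n^{-1/2}}$. The growth bound in Lemma 1 and the Gaussian decay of the likelihood control its tails. So, for each fixed $\xi$, it converges weakly to (4) with $\mathbf X=\Sigma^{1/2}$ and $\Lambda=\Lambda_0$. This argument also applies when $R=R_0$.

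The variable $\langle C,Z_R\rangle$ is a nonconstant polynomial in variables with a joint density, so it has no atoms. Since $R>R_0$, (2) gives $\Lambda_0(\langle C,\theta\rangle=0)=0$. Therefore $U_n(\xi)\to U(\xi)$ for every $\xi$, where $U$ is computed from the limiting posterior, and
$$
\limsup_n\mathrm{err}_n(C,\gamma)\le\Pr\{\min(U,1-U)\le\gamma/2\}.
$$

Let $T_0=T\cap C^\perp$, and let $\mathcal P$ be the projection along $T_0$ onto its $\Sigma$-orthogonal complement. The likelihood factorizes over these two subspaces. Up to a constant, $\Lambda_0$ is the product of Lebesgue measure on $T_0$ and the measure $\Lambda'$ obtained from (2) by replacing $T$ with $\mathcal PT$ and $Z_r$ with $\mathcal PZ_r$. Since $\langle C,\theta\rangle=\langle C,\mathcal P\theta\rangle$, the probability $U$ may be computed from $\Lambda'$.

The measure $\Lambda'$ is symmetric, and $\Lambda'(sE)=s^k\Lambda'(E)$ with $k=\kappa+\dim\mathcal PT$. Here $\dim\mathcal PT$ is 0 if $C\perp T$ and 1 otherwise. The other hypotheses of Theorem 2 are inherited from $\Lambda_0$, and both bounds follow.

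If $C\not\perp T$, choose a unit vector $v\in T$ with $\langle C,v\rangle>0$, and put
$$
\Sigma=CC^\top/\langle C,v\rangle+I-vv^\top .
$$
This matrix is positive definite and $\Sigma v=C$. The likelihood and $\Lambda_0$ both factorize over $\mathbb Rv\oplus C^\perp$, with a flat prior on the first factor. Hence $U=\Phi(v^\top\Sigma^{1/2}\xi/\|\Sigma^{1/2}v\|)$ is uniform, and $\mathrm{err}_n(C,\gamma)\to\gamma$. □

**Proof of Theorem 5.** Let $\Omega$ be the inverse of the quadratic form $\Sigma$ restricted to $T$. By Lemma 1 and the first paragraph of the preceding proof, the limiting posterior of $\theta$ is Gaussian on $T$. Its covariance is $\Omega$ and its mean is distributed as $\mathcal N(0,\Omega)$. Averaged over the data, a posterior draw of $\theta$ thus converges in law to $\theta_*\sim\mathcal N(0,2\Omega)$.

The posterior is carried by $\mathcal M$, which near $B^0$ is a smooth graph over $T$. Since $\langle C,B^0\rangle=0$ and $C\perp T$, there is a quadratic form $\mathcal Q$ on $T$ with
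$$
\langle C,B\rangle=\mathcal Q(v)+O(\|v\|^3),
$$
where $v$ is the projection of $B-B^0$ on $T$. In the component with exactly two vanishing coordinates, replace both by $s$. The cell becomes a nonzero multiple of $s^2$, so $\mathcal Q(v_0)\ne0$ for the velocity $v_0$ of this curve. It follows that $n\langle C,B\rangle$ converges in law to $\mathcal Q(\theta_*)$, which has no atom at zero.

The interval can contain zero only if the posterior probability of $\mathcal Q(v_0)\langle C,B\rangle<0$ exceeds $\gamma/2$. By Markov's inequality,
$$
\limsup_n\{1-\mathrm{err}_n(C,\gamma)\}\le\frac2\gamma\Pr\{\mathcal Q(v_0)\mathcal Q(\theta_*)<0\}. \tag{17}
$$
Choose $\Sigma$ so that $\Omega=v_0v_0^\top+\delta I_T$. As $\delta\to0$, $\mathcal Q(\theta_*)$ converges in law to $2\mathcal Q(v_0)\chi^2_1$, and the right side of (17) tends to zero. This proves the first claim.

In Example 2, $T$ consists of the matrices whose lower right block vanishes. A nearby matrix of rank $R_0$ satisfies $B_{22}=B_{21}B_{11}^{-1}B_{12}$, so $\mathcal Q(v)=\sum_{r\le R_0}v_{pr}v_{rp}$. The space $T$ is invariant under $\mathcal S$, so $\Omega$ is proportional to $I-\rho\mathcal S$. After a common rescaling, the pairs $(\theta_{*,pr},\theta_{*,rp})$ are independent standard bivariate normal with correlation $-\rho$. For such a pair $(x_1,x_2)$ and $s=\rho/(1-\rho^2)$,
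$$
\mathrm E\,e^{sx_1x_2}=\{(1+s\rho)^2-s^2\}^{-1/2}=(1-\rho^2)^{1/2}.
$$
Hence $\Pr\{\mathcal Q(\theta_*)>0\}\le(1-\rho^2)^{R_0/2}$. Apply (17) with any $v_0$ such that $\mathcal Q(v_0)<0$. □

**Proof of Theorem 6.** The prior gives no mass to $\{\langle C,B\rangle=0\}$, because $\langle C,Z_R\rangle$ has no atoms.

(a) Changing the signs of all the $z_{1r}$ shows that $\Pi$ is symmetric. By (1), the density of $t$ is $\prod_rt_r^{\nu-1}$ times a function that decreases along rays, so its law is $R\nu$-unimodal. Given $z$, the tensor $B$ is linear in $t$. Thus $\Pi$ is $R\nu$-unimodal. Apply Theorem 2 with the design matrix as $\mathbf X$ and $\xi=y_{1:n}$.

(b) Split the design matrix as $[\mathbf X_1:\mathbf X_2]$, with $\mathbf X_1$ corresponding to the slice. Since $\mathbf X_1^\top\mathbf X_2=0$, the likelihood factorizes. Moreover, $\mathbf X_1^\top y_{1:n}=\mathbf X_1^\top\epsilon$ is independent of $\mathbf X_2^\top y_{1:n}$. Condition on the latter, and let $\Lambda$ be the law of the slice under the prior reweighted by the second likelihood factor.

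That factor does not involve $\beta_{ji}^{(1)},\dots,\beta_{ji}^{(R)}$. Given all the scales and all other margin coordinates, the slice is therefore a linear image of a centered Gaussian vector in $\mathbb R^R$. So $\Lambda$ is symmetric and $R$-unimodal. Apply Theorem 2 conditionally, with $\mathbf X=\mathbf X_1$, and average. □
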